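\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\dB}{d_{\mathrm{BHV}}}
\newcommand{\dQ}{\bar d_{\mathrm{BHV}}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Two-Sided Stability of the Tropical Metric on Unrooted Phylogenetic Trees:\\ The Optimal Constants}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Sets of phylogenetic trees are commonly analyzed in the geodesic space of Billera, Holmes, and Vogtmann (BHV) or in palm tree space, which carries the tropical metric. The stability theorem of Monod, Lin, Yoshida, and Kang bounds the tropical distance by a multiple of the BHV distance. It has no converse as stated, because the tropical metric ignores both the position of the root and a constant added to all external edges. We remove these two ambiguities and determine the optimal constants in both directions, for every number of leaves $N\ge4$. On unrooted trees modulo a common constant on the external edges, the identity map between the two geometries has bi-Lipschitz distortion exactly $\frac12\sqrt{\lfloor 5N^2/4\rfloor}$. On the internal edges of unrooted trees, the BHV distance is at most $\sqrt N/2$ times the tropical distance, and the weighted Robinson--Foulds distance is at most $(N-2)/2$ times the tropical distance. These constants are attained, and the bounds hold for arbitrary topologies and nonnegative edge lengths. We deduce a converse for rooted trees, up to the two ambiguities, and the exact worst-case BHV diameter of the set of unrooted trees that fit a distance matrix within a given error.

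\paragraph{Keywords:} BHV tree space; bi-Lipschitz distortion; palm tree space; stability; tropical metric.

\section{Introduction}

A phylogenetic tree records the evolutionary history of a set of organisms. It can be specified by the lengths of its edges or by the distances between its leaves, and each description leads to a geometry on the set of all trees. Edge lengths give {\em BHV tree space} \citep{BHV}, in which geodesics are unique and can be computed in polynomial time \citep{OP}. Leaf distances give the tropical Grassmannian \citep{SS04}, which under the tropical metric is called {\em palm tree space} \citep{MLYK}. Statistical methods exist in both settings, so it matters how much a conclusion drawn in one says about the other.

The basic comparison is the stability theorem of \citet{MLYK}: for rooted trees with $N$ leaves,
\begin{equation}\label{eq:source}
\dtr\le\sqrt{N+1}\;\dB .
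\end{equation}
Those authors also observe that no reverse inequality holds, by exhibiting distinct rooted trees at tropical distance zero. Their two trees differ only in the position of the root, and so represent a single point of palm tree space. This leaves the question of how the two geometries compare on palm tree space itself.

In this paper, we answer that question with exact constants. Let $\dQ$ be the BHV distance between unrooted trees, taken modulo a common constant on the external edges. For every $N\ge4$, we prove that
\begin{equation}\label{eq:main}
\frac1{C_N}\,\dQ\;\le\;\dtr\;\le\;\sqrt N\,\dQ,
\qquad\text{where}\quad C_N:=\frac12\sqrt{\frac{\lfloor5N^2/4\rfloor}{N}},
\end{equation}
and that both constants are attained (Theorem~\ref{thm:main}). We also find the optimal reverse constant for each $\ell_r$ path metric on the internal edges with $1\le r\le2$. This family runs from the weighted Robinson--Foulds distance to the original BHV distance. The right-hand inequality in \eqref{eq:main} is the unrooted form of \eqref{eq:source} and is proved in the same way. Our contribution is the sharp reverse inequalities.

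Section~\ref{sec:background} fixes notation and reviews earlier stability results. Section~\ref{sec:stability} develops the combinatorial tools and proves the main theorem. Section~\ref{sec:app} applies it to rooted trees and to estimation from noisy distances, and Section~\ref{sec:end} discusses implications and open questions.

\section{Background and Motivation}\label{sec:background}

\subsection{Defining Trees by Their Splits}

Throughout, $N\ge4$, $[N]=\{1,\dots,N\}$, and $y_+=\max(y,0)$. A {\em split} is a partition of $[N]$ into two nonempty {\em sides}. It is {\em external} if one side is a single leaf, and {\em internal} otherwise. Two splits {\em cross} if each side of one meets each side of the other. Otherwise they are {\em compatible}.

Families of pairwise compatible internal splits correspond to unrooted trees with leaf set $[N]$ and no vertex of degree two, with one split for each internal edge \citep{Bun,SS03}. Such a family has at most $N-3$ members, with equality exactly when every internal vertex has degree three. In that case we call it a {\em binary topology}.

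A {\em tree} is a vector $u=(u_g)$ of nonnegative lengths, indexed by the splits, whose support is pairwise compatible. We write $\mathcal T_N$ for the set of trees and $u_i$ for the length of the external split at leaf $i$. The {\em tree metric} $w^u$ is defined by letting $w^u_{ij}$ be the sum of $u_g$ over the splits $g$ that separate $i$ from $j$. Trees are unrooted unless we say otherwise.

\subsection{Metrics on Tree Spaces}

For $u,v\in\mathcal T_N$, put
\[
\Delta=w^u-w^v,\qquad p_i=u_i-v_i,\qquad \bar p=\frac1N\sum_i p_i .
\]
The {\em tropical distance} is $\dtr(u,v)=\max_{i<j}\Delta_{ij}-\min_{i<j}\Delta_{ij}$.

For $r\ge1$, let $d_r(u,v)$ be the infimum of the lengths of piecewise linear paths from $u$ to $v$ in $\mathcal T_N$, measured in the $\ell_r$ norm of the internal coordinates. Then $d_1$ is the weighted distance of \citet{RF} on internal edges, and $d_2$ is the distance of \citet{BHV}. Including the external edges gives
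\[
\dB(u,v)^2=d_2(u,v)^2+\sum_i p_i^2 .
\]
A point of palm tree space is a tree up to the addition of one constant to all external edges. Minimizing $\dB$ over representatives gives the BHV metric on this set,
\[
\dQ(u,v)^2=d_2(u,v)^2+\sum_i(p_i-\bar p)^2 .
\]

\subsection{Stability of Trees Under Perturbation}

Apart from \eqref{eq:source}, the closest earlier results control one edge at a time. The length of an internal edge can be read from the distances among four leaves \citep{Bun}, and so changes by at most $2\|\Delta\|_\infty$. Such quartet estimates underlie the continuous retractions of \citet{MS} and the safety radius of reconstruction methods \citep{Att}. In a different direction, \citet{LPZ} obtain a sharp bound for the Gromov--Hausdorff distance between two trees in terms of that between their leaf sets. That distance measures a largest discrepancy and does not add up errors over edges.

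Quartet estimates already lead to a reverse inequality of the correct order in $N$, as we explain after Theorem~\ref{thm:main}. They do not give the correct constant, because the edges cannot all attain their largest changes at once. We know of no earlier determination of the optimal reverse constants.

Our proof uses two established ideas. A circular tour of the leaves traverses each edge of a tree twice \citep[see][]{SS04b}, and BHV geodesics are governed by weighted vertex covers in the bipartite graph of crossing splits \citep{OP}. We also use Egerv\'ary's theorem \citep[Chapter~17]{Sch}: in a bipartite graph with nonnegative edge weights $c_{ef}$, the largest weight of a matching equals the least value of $\sum_g\gamma_g$ over nonnegative vertex weights satisfying $\gamma_e+\gamma_f\ge c_{ef}$ on every edge.

\section{Two-Sided Stability in Palm Tree Space}\label{sec:stability}

We first prove a linear inequality that constrains all edge length differences together (Proposition~\ref{prop:linear}). We then construct a path in BHV space whose length is controlled by that inequality (Proposition~\ref{prop:path}).

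Until Section~\ref{sec:thm}, fix $u,v\in\mathcal T_N$ with $\|\Delta\|_\infty\le1$. The internal splits with $u_g>v_g$ and those with $u_g<v_g$ form two disjoint compatible families. Extend them, one split at a time, to {\em disjoint} binary topologies $T$ and $T'$, respectively. This is possible because a vertex of degree at least four can be resolved by any of three pairwise crossing splits, at most one of which lies in the other family. For $g\in T\cup T'$, put $x_g=|u_g-v_g|$. Thus $u_g-v_g$ equals $x_g$ on $T$, equals $-x_g$ on $T'$, and vanishes on all other internal splits.

A {\em crossing pair} is a pair $(e,f)\in T\times T'$ of crossing splits. A {\em matching} is a set of crossing pairs, no two of which share a split. Define
\[
L=\sum_{g\in T\cup T'}x_g,\qquad
\nu=\max_{K}\sum_{(e,f)\in K}(x_e+x_f-1),\qquad
P=\sum_i\big(|p_i|-\tfrac12\big)_+ ,
\]
where $K$ ranges over all matchings, including the empty one.

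\subsection{Tours and Signed Diagrams}

\begin{lemma}\label{lem:hall}
There is a bijection $\pi:T\to T'$ such that $e$ crosses $\pi(e)$ for every $e\in T$.
\end{lemma}

\begin{proof}
For $S\subseteq T$, let $\Gamma$ consist of the splits of $T'$ that cross some member of $S$. The family $S\cup(T'\setminus\Gamma)$ is compatible and has $|S|+N-3-|\Gamma|$ members. Hence $|\Gamma|\ge|S|$, and Hall's marriage theorem applies.
\end{proof}

We say that a split {\em cuts} a pair of leaves if it separates them.

\begin{lemma}\label{lem:tour}
There is a cyclic order of $[N]$ in which each split of $T$ cuts exactly two consecutive pairs, and each split of $T'$ cuts at least four.
\end{lemma}

\begin{proof}
Call a cyclic order {\em admissible} if the sides of every split of $T$ are arcs. A planar drawing of $T$ provides one. Removing the edge $e\in T$ and its endpoints leaves four branches, with leaf sets $X_1,X_2$ on one side of $e$ and $X_3,X_4$ on the other. In an admissible order these four sets are arcs. The two gaps between the sides of $e$ therefore pair $X_1,X_2$ with $X_3,X_4$ in one of two ways, which we call the {\em twist} at $e$.

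Reversing one side of $e$ preserves admissibility and changes the twist at $e$. It changes no other twist. Indeed, up to a reflection of the whole order we may reverse either side of $e$, and for $e'\ne e$ one of these sides lies within a single branch at $e'$. The twists can therefore be prescribed independently.

Suppose that a side $F$ of $\pi(e)$ is an arc in an admissible order. Since $F$ meets both sides of $e$ and contains neither, it runs across exactly one of the two gaps. On each side of $e$, the branch next to that gap has a strictly larger proportion of its leaves in $F$ than the other branch does: either the other branch misses $F$, or the first lies in $F$ and the other does not. These proportions do not depend on the order. So at most one of the two twists at $e$ allows $F$ to be an arc.

At every $e$, choose a twist that does not allow this. Then no split of $T'$ has arcs as its sides. Each therefore cuts an even number of consecutive pairs that is greater than two.
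\end{proof}

\begin{definition}
A {\em diagram} $H$ is a finite multiset of signed pairs $ij^+$ or $ij^-$ of distinct leaves, called {\em chords}. For $Y\subseteq[N]$, let $H^+(Y)$ and $H^-(Y)$ count the positive and negative chords with exactly one end in $Y$. We use the same notation for a split or a single leaf. The diagram is {\em balanced} if $H^+(i)=H^-(i)$ for every leaf $i$. Its {\em gains} are
\[
D(e)=\tfrac12\big(H^+(e)-H^-(e)\big)\quad(e\in T),\qquad
D(f)=\tfrac12\big(H^-(f)-H^+(f)\big)\quad(f\in T').
\]
\end{definition}

The gains of a balanced diagram are integers, since $H^\pm(Y)\equiv\sum_{i\in Y}H^\pm(i)\pmod 2$. Expanding $\Delta$ over splits gives, for any diagram with $|H|$ chords,
\begin{equation}\label{eq:dual}
2\sum_{g\in T\cup T'}x_gD(g)+\sum_ip_i\big(H^+(i)-H^-(i)\big)
=\sum_{ij^+\in H}\Delta_{ij}-\sum_{ij^-\in H}\Delta_{ij}\;\le\;|H|.
\end{equation}
We therefore seek diagrams with large gains and few chords. Deleting a chord has the same effect on the gains, and on the differences $H^+(i)-H^-(i)$, as inserting it with the opposite sign. Below, ``by symmetry'' refers to interchanging $u$ with $v$, $T$ with $T'$, and the two signs.

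\begin{lemma}\label{lem:mono}
Let $G$ be a balanced diagram. If one split $e\in T$ cuts all its positive chords and one split $f\in T'$ cuts all its negative chords, then all gains of $G$ are nonnegative.
\end{lemma}

\begin{proof}
Any $g\in T$ has a side $Y$ contained in a side of $e$. No positive chord has both ends in $Y$, so
$G^+(Y)=\sum_{i\in Y}G^+(i)=\sum_{i\in Y}G^-(i)\ge G^-(Y)$.
The case $g\in T'$ follows by symmetry.
\end{proof}

The next lemma records the familiar estimates from three and four leaves in the form we need.

\begin{lemma}\label{lem:local}
Let $g,h,h'\in T\cup T'$ be distinct. If $g$ crosses $h$, then $x_g+x_h\le2$. If $g$ crosses both $h$ and $h'$, then $x_g+x_h+x_{h'}\le2$. Moreover, $|p_i|\le\frac32$ for every leaf $i$.
\end{lemma}

\begin{proof}
By symmetry, assume $g\in T$. For the first claim, let $F,F'$ be the two sides of $h$. For the second, let them be disjoint sides of $h$ and $h'$. Choose $b,c\in F$ and $a,z\in F'$ so that $g$ separates $\{a,b\}$ from $\{c,z\}$. The diagram $\{az^+,bc^+,ab^-,cz^-\}$ has gain one at each split named in the claim. Its other gains are nonnegative by Lemma~\ref{lem:mono}, so \eqref{eq:dual} gives both bounds.

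For the last claim, assume by symmetry that $p_i>0$. Given any leaf $z\ne i$, choose a leaf $c$ so that $i,z,c$ lie in the three different branches at the neighbor of $i$ in $T'$. Consider
\begin{equation}\label{eq:triangle}
G=\{iz^+,\,ic^+,\,cz^-\}.
\end{equation}
For any split $g$, the difference $G^+(g)-G^-(g)$ is two if $g$ separates $i$ from both $c$ and $z$, and zero otherwise. No split of $T'$ separates them in this way. Thus all gains are nonnegative, and $i$ is the only unbalanced leaf. Now \eqref{eq:dual} gives $2p_i\le3$.
\end{proof}

\subsection{Moves on Diagrams}

A crossing pair $(e,f)$ divides the leaves into four nonempty {\em corners}, the intersections of a side of $e$ with a side of $f$. Relative to this pair, a chord is {\em lateral} if exactly one of $e,f$ cuts it, and {\em diagonal} if both do. A diagonal chord lies on one of the two {\em diagonals}, that is, pairs of opposite corners. A lateral chord is {\em useful} if it is negative and cut by $e$, or positive and cut by $f$.

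\begin{definition}
The following are the {\em moves} for a crossing pair $(e,f)$.
\begin{itemize}
\item {\em Detour at $e$.} Take a chord $az^-$ cut by $e$. Choose $b$ and $c$ so that $ab$ and $cz$ are cut by $f$ but not by $e$. Replace $az^-$ by $ab^-,bc^+,cz^-$. A {\em detour at $f$} is defined by symmetry.
\item {\em Exchange.} Take chords $bz^-$ and $b'z'^+$, where $b,b'$ lie in one corner and $z,z'$ lie in the opposite corner. Choose $a$ separated from $b$ by $f$ but not by $e$, and $c$ separated from $b$ by $e$ but not by $f$. Replace the two chords by $ba^-,az'^+,b'c^+,cz^-$.
\end{itemize}
A {\em double move} is an exchange, or a detour that deletes a useful chord.
\end{definition}

\begin{lemma}\label{lem:moves}
A move increases $|H|$ by two and preserves balance. It decreases none of the numbers $H^+(i)$ and $H^-(i)$ for $i\in[N]$, and none of the numbers $D(g)$ and $H^+(g)+H^-(g)$ for $g\in T\cup T'$. A detour at a split raises the gain of that split by one. A double move for $(e,f)$ raises both $D(e)$ and $D(f)$ by one.
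\end{lemma}

\begin{proof}
The claims about $|H|$ and the leaves can be read from the definition. A detour at $e$ and an exchange change the gains by those of the balanced diagrams
\[
\{az^+,bc^+,ab^-,cz^-\}\qquad\text{and}\qquad\{bz^+,az'^+,b'c^+,b'z'^-,ba^-,cz^-\},
\]
respectively. In both, $e$ cuts every positive chord and $f$ cuts every negative chord, so Lemma~\ref{lem:mono} applies. In the first diagram $e$ cuts no negative chord, and if $az^-$ was useful then $f$ cuts no positive chord. In the second, $e$ cuts exactly one negative chord and $f$ cuts exactly one positive chord. This gives the stated increases.

It remains to consider $H^+(g)+H^-(g)$. A detour replaces a chord by a path with the same ends, so it cannot reduce this number. An exchange replaces $bz$ and $b'z'$ by paths from $b$ to $z'$ and from $b'$ to $z$. A split separating both $b$ from $b'$ and $z$ from $z'$ would cross both $e$ and $f$, so $g$ is not such a split. Hence $g$ cuts as many of the pairs $bz',b'z$ as of the pairs $bz,b'z'$, and the claim follows.
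\end{proof}

A move for one pair may delete chords needed by another pair. We control this interference by two potentials. For a crossing pair $(e,f)$, let $\xi,\eta:[N]\to\{0,1\}$ be the indicators of a side of $e$ and a side of $f$. For $\epsilon=\pm1$, put $\sigma=\xi+\epsilon\eta$ and $\tau=\xi-\epsilon\eta$, and define
\[
I_\epsilon=\sum_{ij^+\in H}|\sigma_i-\sigma_j|+\sum_{ij^-\in H}|\tau_i-\tau_j| .
\]
Choosing the other side of $e$ or of $f$ interchanges $I_1$ and $I_{-1}$. We call each summand the {\em cost} of its chord. A chord within a corner costs zero, and a lateral chord costs one. On one diagonal, say $\{B,Z\}$, positive chords cost two and negative chords cost zero. On the other, say $\{A,C\}$, these costs are reversed. Changing $\epsilon$ interchanges the roles of the diagonals. In particular,
\begin{equation}\label{eq:corners}
I_\epsilon=H^+(B)+H^+(Z)+H^-(A)+H^-(C).
\end{equation}

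\begin{lemma}\label{lem:potential}
A double move for $(e,f)$ raises both potentials of $(e,f)$ by two. A detour for any crossing pair decreases neither potential of $(e,f)$. The same holds for an exchange for any crossing pair, provided that it deletes no chord useful for $(e,f)$.
\end{lemma}

\begin{proof}
A double move for $(e,f)$ replaces one lateral chord by three, or two chords of total cost two by four lateral chords. This proves the first claim.

Next, consider a detour for a pair $(e_0,f_0)$, which by symmetry we take to be at $e_0$. Corners and costs refer to $(e,f)$. The path $a,b,c,z$ has an odd number of lateral chords if $az$ is lateral, and an even number otherwise. The only case needing attention is thus that $az^-$ costs two and the path has no lateral chord. Then each of $b,c$ lies in the corner of $a$ or in that of $z$. One of $ab^-,cz^-$ costs two unless $b$ lies with $a$ and $c$ lies with $z$. In that event $f$ separates $\{a,b\}$ from $\{c,z\}$, while $f_0$ cuts both $ab$ and $cz$. So $f$ crosses $f_0$, which is impossible in $T'$.

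Finally, consider an exchange for $(e_0,f_0)$. Since $e$ is compatible with $e_0$, the function $\xi$ is constant on $\{a,b,b'\}$ or on $\{c,z,z'\}$. Likewise, $\eta$ is constant on $\{b,b',c\}$ or on $\{a,z,z'\}$. The exchange is invariant under the relabeling $(a,b,b')\leftrightarrow(c,z,z')$. As we treat both values of $\epsilon$, we may also complement $\xi$ or $\eta$. So we may assume that $\xi$ vanishes on $\{a,b,b'\}$ and that $\eta$ vanishes on one of its two sets.

Suppose that $\eta$ vanishes on $\{b,b',c\}$. Then $\sigma$ and $\tau$ vanish at $b$ and $b'$, while $|\sigma_a|=|\tau_a|$ and $\sigma_c=\tau_c$. The new chords cost
\[
|\tau_a|+|\sigma_a-\sigma_{z'}|+|\sigma_c|+|\tau_c-\tau_z|\;\ge\;|\sigma_{z'}|+|\tau_z|,
\]
and the right-hand side is the cost of the deleted chords.

Suppose instead that $\eta$ vanishes on $\{a,z,z'\}$. Since neither deleted chord is useful for $(e,f)$, we have $\xi_z\le\eta_b$ and $\eta_{b'}\le\xi_{z'}$. The deleted chords therefore cost $(\eta_b+\epsilon\xi_z)+(\xi_{z'}-\epsilon\eta_{b'})$. The chords $ba^-$ and $az'^+$ cost $\eta_b+\xi_{z'}$. The chords $b'c^+$ and $cz^-$ cost at least
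\[
(\sigma_c-\sigma_{b'})+\epsilon(\tau_z-\tau_c)
=(1-\epsilon)\xi_c+(1+\epsilon)\eta_c+\epsilon(\xi_z-\eta_{b'})
\;\ge\;\epsilon(\xi_z-\eta_{b'}).
\]
Again the total cost does not decrease.
\end{proof}

\subsection{A Joint Bound on Edge Length Differences}

\begin{proposition}\label{prop:linear}
If $\|\Delta\|_\infty\le1$, then $L+2\nu+2P\le N$.
\end{proposition}

\begin{proof}
Let $K$ be a matching attaining $\nu$. Form a diagram whose negative chords are the consecutive pairs in the order of Lemma~\ref{lem:tour}. Its positive chords come from the same lemma with $T$ and $T'$ interchanged. This diagram has $2N$ chords, $H^+(i)=H^-(i)=2$ for every leaf, and
\begin{equation}\label{eq:inv}
D(g)\ge1,\qquad H^+(g)+H^-(g)\ge6\qquad(g\in T\cup T').
\end{equation}
The chords of each sign form a cycle through all leaves, so \eqref{eq:corners} gives $I_{\pm1}\ge8$ for every crossing pair. By Lemma~\ref{lem:moves}, all moves preserve \eqref{eq:inv}. We modify the diagram in three stages.

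\medskip\noindent{\em Stage 1: double moves.}
Call a pair of $K$ {\em open} if fewer than two moves have been made for it. If some open pair has a useful chord, make a detour for that pair on that chord. Otherwise, if some open pair admits an exchange, make one. Repeat until neither is possible.

An exchange is made only when no open pair has a useful chord. By Lemma~\ref{lem:potential}, the potentials of an open pair therefore never decrease. A pair $(e,f)$ that ends this stage with $j\le1$ moves thus satisfies
\[
D(e),D(f)\ge1+j,\qquad I_{\pm1}\ge8+2j,
\]
has no useful chord, and admits no exchange. We claim that
\begin{equation}\label{eq:deficit}
(3-D(e))_++(3-D(f))_+\le2-j .
\end{equation}

This is immediate if either gain is at least three. Otherwise, \eqref{eq:inv} shows that $e$ cuts a negative chord and $f$ cuts a positive chord. Neither chord is useful, so both are diagonal. Since no exchange is possible, one diagonal carries only negative chords and the other only positive chords. For one value of $\epsilon$, all diagonal chords then cost zero, and $I_\epsilon$ is the number of lateral chords. A lateral chord that is not useful contributes $\frac12$ to $D(e)+D(f)$, and a diagonal chord contributes zero. Hence $D(e)+D(f)=I_\epsilon/2\ge4+j$, which proves \eqref{eq:deficit}. The inequality also holds for pairs with $j=2$, since both of their gains are at least three.

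\medskip\noindent{\em Stage 2: remaining deficits.}
Suppose that a split occurring in $K$ has gain less than three. By \eqref{eq:inv}, it cuts a chord of the sign required for a detour at that split. Such a detour raises its gain by one and lowers no other gain. We repeat this until every split occurring in $K$ has gain at least three. By \eqref{eq:deficit} and the integrality of the gains, the first two stages use at most $2|K|$ moves in total. The diagram is still balanced, it has at most $2N+4|K|$ chords, and $H^\pm(i)\ge2$ for every leaf.

\medskip\noindent{\em Stage 3: external edges.}
Treat the leaves of $J=\{i:|p_i|>\frac12\}$ in turn. If $p_i>0$, take a chord $iz^-$ and replace it by $ic^+,cz^-$, with $c$ chosen as in \eqref{eq:triangle}. This adds one chord to the count and lowers no gain. It raises $H^+(i)-H^-(i)$ by two. At every other leaf $k$, it preserves $H^+(k)-H^-(k)$ and lowers neither term. We can therefore make two such replacements at $i$, and every untreated leaf still has at least two chords of each sign. If $p_i<0$, we proceed by symmetry.

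\medskip
Applying \eqref{eq:dual} to the final diagram gives
\[
2L+4\sum_{(e,f)\in K}(x_e+x_f)+4\sum_{i\in J}|p_i|\;\le\;2N+4|K|+2|J|,
\]
which rearranges to the assertion.
\end{proof}

\subsection{Short Paths in BHV Space}

To pass from $u$ to $v$, an edge must disappear before any edge that crosses it appears. The following construction schedules these events.

\begin{proposition}\label{prop:path}
If $\|\Delta\|_\infty\le1$ and $r\ge1$, then $d_r(u,v)^r\le L+(2^r-2)\nu$.
\end{proposition}

\begin{proof}
Egerv\'ary's theorem, with weights $(x_e+x_f-1)_+$ on the crossing pairs, gives $\gamma_g\ge0$ for $g\in T\cup T'$ such that
\begin{equation}\label{eq:cover}
\sum_g\gamma_g\le\nu,\qquad \gamma_e+\gamma_f\ge x_e+x_f-1\quad\text{for every crossing pair }(e,f).
\end{equation}

We first arrange that $\gamma_g\le x_g/2$ for all $g$. Suppose that this fails at $g$. By Lemma~\ref{lem:hall}, some split of $T\cup T'$ crosses $g$; choose one, $h$, with $x_h$ largest. Lower $\gamma_g$ to $x_g/2$, and replace $\gamma_h$ by $\max(\gamma_h,\,x_g/2+x_h-1)$. The constraint for $g$ and $h$ still holds, and by \eqref{eq:cover} the increase at $h$ is at most the decrease at $g$. For any other $h'$ crossing $g$, Lemma~\ref{lem:local} gives $x_g+2x_{h'}\le2$, so $x_g+x_{h'}-1\le x_g/2$. Thus \eqref{eq:cover} is preserved. The same lemma gives $x_g/2+x_h-1\le x_h/2$, so no new failure is created. After finitely many steps none remains.

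Put $s_g=x_g-\gamma_g\in[x_g/2,x_g]$. Then $s_e+s_f\le1$ for every crossing pair. In particular, $s_g\le1$ for all $g$ by Lemma~\ref{lem:hall}. For $0\le t\le1$, define
\[
u_g(t)=
\begin{cases}
v_g+x_g\,(1-t/s_g)_+ & \text{if $g\in T$ and $x_g>0$},\\
u_g+x_g\,\big(1-(1-t)/s_g\big)_+ & \text{if $g\in T'$ and $x_g>0$}.
\end{cases}
\]
Keep all other internal lengths constant, and interpolate the external lengths linearly. Then $u(0)=u$ and $u(1)=v$.

Suppose that two crossing splits both have positive length at time $t$. Each lies in the support of $u$ or of $v$. Hence one of them, $e$, has $u_e>0=v_e$, and the other, $f$, has $v_f>0=u_f$. It follows that $t<s_e$ and $1-t<s_f$, contradicting $s_e+s_f\le1$. So the path stays in $\mathcal T_N$.

The coordinate $g$ moves at speed $x_g/s_g$ for a time $s_g$. By Jensen's inequality,
\[
d_r(u,v)^r\le\sum_{x_g>0}x_g^r\,s_g^{1-r}.
\]
The function $s\mapsto x^rs^{1-r}$ is convex, and it agrees with $x+(2^r-2)(x-s)$ at $s=x/2$ and at $s=x$. Each summand is therefore at most $x_g+(2^r-2)\gamma_g$. Summing and using \eqref{eq:cover} completes the proof.
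\end{proof}

\subsection{The Optimal Constants}\label{sec:thm}

\begin{theorem}[Two-Sided Stability]\label{thm:main}
Let $N\ge4$ and $C_N=\frac12\sqrt{\lfloor5N^2/4\rfloor/N}$. For all unrooted trees $u,v\in\mathcal T_N$,
\begin{align}
\dtr(u,v)&\le\sqrt N\;\dQ(u,v),\label{eq:A}\\
\dQ(u,v)&\le C_N\;\dtr(u,v),\label{eq:B}\\
d_r(u,v)&\le\tfrac12\,(N-4+2^r)^{1/r}\;\dtr(u,v)\qquad(1\le r\le2).\label{eq:C}
\end{align}
For every such $N$ and $r$, each inequality is an equality for some pair with $\dtr(u,v)>0$. In particular, the bi-Lipschitz distortion between $\dtr$ and $\dQ$ is exactly $\sqrt N\,C_N=\frac12\sqrt{\lfloor5N^2/4\rfloor}$.
\end{theorem}

\begin{proof}
We begin with \eqref{eq:B} and \eqref{eq:C}. By homogeneity, it suffices to show that $\dtr(u,v)\le2$ implies $\dQ(u,v)\le2C_N$ and $d_r(u,v)^r\le N-4+2^r$. Adding a constant to the external edges of one tree changes none of these distances, so we may assume $\|\Delta\|_\infty\le1$.

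The matching of Lemma~\ref{lem:hall} shows that $L-\nu\le N-3$. For $1\le r\le2$, Propositions~\ref{prop:linear} and~\ref{prop:path} now give
\[
d_r(u,v)^r\le\frac{2^r-1}{3}\,(L+2\nu)+\frac{4-2^r}{3}\,(L-\nu)\le N-4+2^r ,
\]
which proves \eqref{eq:C}. At $r=2$, the two propositions give the stronger bound
\begin{equation}\label{eq:joint}
d_2(u,v)^2\le N-2P .
\end{equation}
Hence $\dQ(u,v)^2\le N+\Phi(p)$, where
\[
\Phi(p)=\sum_i(p_i-\bar p)^2-2\sum_i\big(|p_i|-\tfrac12\big)_+ .
\]
By Lemma~\ref{lem:local}, $p$ lies in $[-\frac32,\frac32]^N$. Divide this cube into unit cubes. The function $\Phi$ is convex on each of them, so its maximum is attained at a point of $\{\pm\frac12,\pm\frac32\}^N$. At such a point $p_i^2-2(|p_i|-\frac12)_+=\frac14$ for every $i$, and so
\[
\Phi(p)=\frac N4-\frac1N\Big(\sum_ip_i\Big)^2 .
\]
If $N$ is odd, then $|\sum_ip_i|\ge\frac12$ at such a point. Thus $\Phi\le\lfloor N^2/4\rfloor/N$ for either parity, which proves \eqref{eq:B}.

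For \eqref{eq:A} we follow the argument of \citet{MLYK}. Choose representatives with $\dB=\dQ$. Cutting the BHV geodesic into pieces, we reduce to proving $\dtr\le\sqrt N\,\dB$ for two trees with a common binary topology. Then $\Delta_{ij}-\Delta_{k\ell}$ is a signed sum of the differences $u_g-v_g$ over the symmetric difference of two paths between leaves. This subgraph has degree zero or two at each of the $N-2$ internal vertices, and it reaches at most four leaves. It therefore has at most $N$ edges, and the Cauchy--Schwarz inequality gives the bound.

We turn to equality. For \eqref{eq:A}, take the topology whose splits separate $\{1,\dots,k\}$ from the other leaves, for $2\le k\le N-2$. The path from $1$ to $2$ has two edges, the path from $3$ to $N$ has $N-2$ edges, and they are disjoint. Choose lengths so that $u-v$ is $1$ on the first path, $-1$ on the second, and zero elsewhere. Then $\bar p=0$, $\dQ=\sqrt N$, and $\dtr\ge\Delta_{12}-\Delta_{3N}=N$.

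For \eqref{eq:B} and \eqref{eq:C}, start with four leaves and the splits $e=12|34$ and $f=23|14$. Consider two pairs of trees:
\begin{itemize}
\item[(a)] both trees have topology $\{e\}$, with $u_e-v_e=2$ and $p=(-\frac12,-\frac12,-\frac12,-\frac12)$;
\item[(b)] $u_e=1$ and $v_f=1$, with $p=(\frac12,-\frac12,\frac12,-\frac12)$.
\end{itemize}
In both cases every $\Delta_{ij}$ is $\pm1$, and both values occur.

To {\em sprout} a leaf $i$, attach two new leaves to it in both trees, so that its external edge becomes internal. Choose positive lengths so that $u-v$ is $2p_i$ on that edge and $-p_i$ on each new edge. Between a new leaf and an old leaf $j$, the value of $\Delta$ is the former $\Delta_{ij}$. Between the two new leaves it is $-2p_i=\mp1$. Sprouting thus preserves $\dtr=2$, $\|\Delta\|_\infty=1$, and $|p_j|=\frac12$ for all $j$. It adds an internal edge with difference $\pm1$, and it changes $\sum_jp_j$ by $-3p_i$.

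Sprout either pair $N-4$ times, and continue to write $e,f$ for the enlarged splits. These still cross, so they never both have positive length. Replacing their two coordinates by their difference therefore preserves the $\ell_r$ length of any piecewise linear path in $\mathcal T_N$. The new coordinate differs by two between $u$ and $v$, and $N-4$ other internal coordinates differ by one. Hence $d_r(u,v)^r\ge2^r+N-4$, and \eqref{eq:C} is an equality.

Finally, sprouting one leaf with $p_i=\frac12$ and one with $p_i=-\frac12$ leaves $\sum_jp_j$ unchanged, and both signs remain available. For even $N$, start from (b) and keep $\sum_jp_j=0$. For odd $N$, sprout (a) once and then keep $\sum_jp_j=-\frac12$. In both cases
\[
\dQ(u,v)^2=N+\frac N4-\frac1N\Big(\sum_jp_j\Big)^2=\frac{\lfloor5N^2/4\rfloor}{N},
\]
so \eqref{eq:B} is an equality.
\end{proof}

Table~\ref{tab:compare} compares these constants with those obtained one edge at a time. When $\|\Delta\|_\infty\le1$, Lemmas~\ref{lem:hall} and~\ref{lem:local} give $L\le2(N-3)$, $\nu\le N-3$, and $|p_i|\le\frac32$. Together with Proposition~\ref{prop:path}, these yield the middle column. As $N$ grows, the optimal constants are smaller by factors tending to $2$, $2$, and $\sqrt5$.

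\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
Distance $d$ & Edgewise Estimate & Optimal Constant\\
\hline
Weighted Robinson--Foulds, internal edges ($d_1$) & $N-3$ & $(N-2)/2$\\
BHV, internal edges ($d_2$) & $\sqrt{N-3}$ & $\sqrt N/2$\\
BHV on palm tree space ($\dQ$) & $\sqrt{25N/16-3}$ & $C_N$\\
\hline
\end{tabular}
\caption{Constants $c$ in the inequality $d\le c\,\dtr$ for unrooted trees with $N\ge4$ leaves.}
\label{tab:compare}
\end{table}

\section{Rooted Trees and Noisy Distances: Two Applications}\label{sec:app}

\subsection{A Converse for Rooted Trees}

We return to the setting of \eqref{eq:source}. A {\em rooted tree} $\hat u$ assigns nonnegative lengths to the nonempty proper subsets of $[N]$, so that any two sets of positive length are nested or disjoint. The BHV distance between rooted trees, with external edges included, is the Euclidean path metric in these coordinates. The underlying unrooted tree $u$ gives the split $\{Y,Y^c\}$ the length $\hat u_Y+\hat u_{Y^c}$, and $\dtr$ depends only on underlying trees. To {\em reroot} a tree is to replace it by one with the same underlying tree.

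\begin{corollary}\label{cor:rooted}
Given two rooted trees with $N\ge4$ leaves, one can add a common nonnegative constant to the external edges of one of them, and then reroot the second, so that the resulting trees $\hat u,\hat v$ satisfy
\[
\dB(\hat u,\hat v)\le C_N\,\dtr(\hat u,\hat v).
\]
Neither operation changes the tropical distance.
\end{corollary}

\begin{proof}
Choose the constant so that the underlying trees satisfy $\dB(u,v)=\dQ(u,v)$. Say that two sets {\em cover} if their union is $[N]$. Let $\mathcal C$ consist of the sets of positive length in $\hat u$. At most one pair in $\mathcal C$ covers, and such a pair is complementary.

Consider in turn each split $\{Y,Y^c\}$ with no side in $\mathcal C$, and add one of its sides to $\mathcal C$ without creating a new covering pair. If this were impossible, $\mathcal C$ would contain sets $Y_1\supseteq Y$ and $Y_2\supseteq Y^c$. They would cover and hence be complementary, forcing $Y=Y_1\in\mathcal C$.

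Define a linear map $\Lambda$ that gives the length of each split to its side in $\mathcal C$. If both sides lie in $\mathcal C$, divide the length between them in the same proportions as in $\hat u$. Sides of compatible splits are nested or disjoint unless they cover. So $\Lambda$ sends each tree to a rooted tree with that underlying tree. It does not increase Euclidean norms, and $\Lambda u=\hat u$. Taking $\hat v=\Lambda v$, we get $\dB(\hat u,\hat v)\le\dB(u,v)$, and \eqref{eq:B} applies.
\end{proof}

We do not claim that $C_N$ is optimal in this rooted statement.

\subsection{Trees Consistent with a Distance Matrix}

Suppose that leaf distances $M=(M_{ij})$ are observed with error at most $\varepsilon>0$. Then the true tree lies in
\[
\mathcal F(M,\varepsilon)=\{u\in\mathcal T_N:\|w^u-M\|_\infty\le\varepsilon\}.
\]

\begin{corollary}\label{cor:noise}
For $N\ge4$, the largest possible diameter of $\mathcal F(M,\varepsilon)$, over all $M$, is exactly $2(N-2)\varepsilon$ in $d_1$, $2\sqrt N\,\varepsilon$ in $d_2$, and $\sqrt{5N}\,\varepsilon$ in $\dB$.
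\end{corollary}

\begin{proof}
By scaling, take $\varepsilon=\frac12$. Any two trees in the set satisfy $\|\Delta\|_\infty\le1$, so \eqref{eq:C} gives the first two upper bounds. Since $|p_i|\le\frac32$, we have $p_i^2\le\frac14+2(|p_i|-\frac12)_+$. Summing over $i$ and adding \eqref{eq:joint} gives $\dB^2\le5N/4$. The sprouted pairs in the proof of Theorem~\ref{thm:main} attain all three bounds, with $M=(w^u+w^v)/2$.
\end{proof}

\section{Discussion}\label{sec:end}

We have extended the stability theorem of \citet{MLYK} to a two-sided comparison on unrooted trees, with optimal constants for every $N\ge4$. The extremal pairs built from (a) share a topology. Thus, on internal edges, allowing arbitrary changes of topology does not increase the worst-case ratio of BHV distance to tropical distance.

\subsection*{Statistical Implications}

Error bounds can be transferred in both directions. A confidence region of tropical radius $\rho$ lies in a $\dQ$-ball of radius $C_N\rho$, and no smaller factor works for all regions. For fixed $N$, an estimator has the same rate of convergence in the two metrics. The distortion between them, however, is asymptotic to $\sqrt5\,N/4$. For large trees, they can disagree substantially about which pairs are close.

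\subsection*{Future Work}

Our proof of \eqref{eq:C} uses $r\le2$, and we leave open the optimal constants for larger $r$. It would also be useful to know the typical ratio of the two distances under models such as the multispecies coalescent, since data may lie far from the extremal pairs constructed here.

\begin{thebibliography}{99}

\bibitem[Atteson(1999)]{Att}
Atteson, K. (1999). The performance of neighbor-joining methods of phylogenetic reconstruction. {\em Algorithmica} 25, 251--278.

\bibitem[Billera et~al.(2001)]{BHV}
Billera, L.~J., S.~P. Holmes, and K.~Vogtmann (2001). Geometry of the space of phylogenetic trees. {\em Advances in Applied Mathematics} 27, 733--767.

\bibitem[Buneman(1971)]{Bun}
Buneman, P. (1971). The recovery of trees from measures of dissimilarity. In {\em Mathematics in the Archaeological and Historical Sciences}, 387--395. Edinburgh University Press.

\bibitem[Lang et~al.(2013)]{LPZ}
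Lang, U., M.~Pav\'on, and R.~Z\"ust (2013). Metric stability of trees and tight spans. arXiv:1303.6826.

\bibitem[Monod et~al.(2018)]{MLYK}
Monod, A., B.~Lin, R.~Yoshida, and Q.~Kang (2018). Tropical geometry of phylogenetic tree space: A statistical perspective. arXiv:1805.12400.

\bibitem[Moulton and Steel(1999)]{MS}
Moulton, V. and M.~Steel (1999). Retractions of finite distance functions onto tree metrics. {\em Discrete Applied Mathematics} 91, 215--233.

\bibitem[Owen and Provan(2011)]{OP}
Owen, M. and J.~S. Provan (2011). A fast algorithm for computing geodesic distances in tree space. {\em IEEE/ACM Transactions on Computational Biology and Bioinformatics} 8, 2--13.

\bibitem[Robinson and Foulds(1979)]{RF}
Robinson, D.~F. and L.~R. Foulds (1979). Comparison of weighted labelled trees. In {\em Combinatorial Mathematics VI}, Lecture Notes in Mathematics 748, 119--126. Springer.

\bibitem[Schrijver(2003)]{Sch}
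Schrijver, A. (2003). {\em Combinatorial Optimization: Polyhedra and Efficiency}. Springer.

\bibitem[Semple and Steel(2003)]{SS03}
Semple, C. and M.~Steel (2003). {\em Phylogenetics}. Oxford University Press.

\bibitem[Semple and Steel(2004)]{SS04b}
Semple, C. and M.~Steel (2004). Cyclic permutations and evolutionary trees. {\em Advances in Applied Mathematics} 32, 669--680.

\bibitem[Speyer and Sturmfels(2004)]{SS04}
Speyer, D. and B.~Sturmfels (2004). The tropical Grassmannian. {\em Advances in Geometry} 4, 389--411.

\end{thebibliography}

\end{document}
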